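# Communication-Optimal Tracking of Distributed Covariance Matrices via Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed matrix tracking, rows in $\mathbb R^d$ arrive at $m$ nodes. A server must know their Gram matrix at all times, up to a spectral error of $\varepsilon$ times its trace. Known protocols send about $m/\varepsilon$ or $1/\varepsilon^2$ real vectors each time the trace doubles. For scalar counters, randomization reduces $m/\varepsilon$ to $\sqrt m/\varepsilon$. The corresponding question for matrices was left unresolved by Ghashami, Phillips and Li (2014). This work answers it by adapting the error feedback mechanism that Shrestha and Fu used for federated canonical correlation analysis. For $d\ge1/\varepsilon$ and $m\le d/\varepsilon^2$, the proposed protocol sends
$$O\big(d\min\{\sqrt m/\varepsilon,\ 1/\varepsilon^2\}\big)$$
*bits* per doubling, with no logarithmic factor. A matching lower bound is proved for all interactive randomized protocols. The same expression is shown to be the bit complexity of one-shot distributed covariance sketching. In lower dimensions, the tracking bounds match up to logarithmic factors.

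## I. Introduction

*Distributed matrix tracking* asks a server to maintain the second-order statistics of data that keep arriving at separate locations. These statistics are the input to principal component analysis and many related methods. The problem was posed in [2], within the continuous monitoring model of [3]. It contains the tracking of counts and item frequencies as the case in which every row is a standard basis vector.

**The $\sqrt m$ Challenge.** Let $F$ be the final trace. The deterministic protocol of [2] sends $O((m/\varepsilon)\log F)$ real vectors. Its sampling protocol sends about $(m+\varepsilon^{-2})\log F$ messages. For counts and frequencies, Huang, Yi and Zhang [4] showed that $O((\sqrt m/\varepsilon)\log F)$ messages suffice.

The work in [2] extended this rate to weighted heavy hitters, but could not extend it to matrices. The rate was later reached, up to logarithms, in the *one-shot* setting where all rows are present from the start [5]. To the best of our knowledge, neither a tracking protocol with this rate nor a matching randomized lower bound for matrices was known.

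**Contributions.** Write $\mu=\min\{m,\varepsilon^{-2}\}$.

- **Protocol Design.** Each node repairs the server's estimate along one direction at a time, using a quantized difference. The directions are selected by a deterministic auxiliary matrix. Each repair thus erases old noise without introducing bias.
- **Performance Analysis.** For $d\ge1/\varepsilon$ and $m\le d/\varepsilon^2$, the protocol uses $O((d\sqrt\mu/\varepsilon)\log F)$ bits. At $m=1/\varepsilon$, for example, it uses $O(d\varepsilon^{-3/2})$ bits per doubling, where earlier protocols use about $d\varepsilon^{-2}$ real numbers.
- **Optimality.** We prove matching lower bounds for both the tracking and the one-shot problem.

**Related Work.** The closest results are [2], [4] and [5]. The one-shot protocol of Huang, Lin, Zhang and Zhang [5] samples local singular vectors, and its leading cost is $O(d\sqrt{m\log d}/\varepsilon)$ words. That paper also proves an $\Omega(md/\varepsilon)$-bit bound for deterministic protocols. Our one-shot bound removes both the word length and the factor $\sqrt{\log d}$. Sliding-window tracking is studied in [6].

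Our starting point is the scheme of Shrestha and Fu [1], which compresses the difference between a representation and a mirrored estimate of it. Error feedback and difference compression for gradients appear in [7], [8], [9], and for Hessians in [10].

Several other ingredients are also borrowed:

- The local buffer follows the deterministic protocol of [2].
- The repair formula is Powell's symmetric Broyden update [11].
- The two compressors are stochastic rounding [12] and the linear estimator from one-bit sensing [13].
- The lower bound uses the standard rectangle and direct-sum arguments, in the spirit of [14], [15].

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The standard basis is $e_1,\dots,e_d$. For a unit vector $v$, let $P_v=I-vv^\top$. We write ${\rm sym}(A)=(A+A^\top)/2$. All hidden constants are absolute.

## II. Background

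### A. Distributed Matrix Tracking

At step $t$, a row $x_t\in\mathbb R^d$ with $\|x_t\|\ge1$ arrives at one of $m$ nodes. Define
$$M_t=\sum_{t'\le t}x_{t'}x_{t'}^\top,\qquad F_t={\rm Tr}(M_t).$$
We call $F_t$ the *mass* and denote its final value by $F$. The server must maintain $\widehat M_t$ such that
$$\|\widehat M_t-M_t\|\le\varepsilon F_t. \tag{1}$$

The stream is fixed in advance. The parties share random coins, compute exactly over the reals, and have no common clock. A node that receives a row may contact the server. The server may then exchange messages with any nodes before the next row arrives. Messages are nonempty self-delimiting bit strings, and the cost is their expected total length.

In the *one-shot* problem, all rows are present initially and $F$ is known within a factor of two. The server drives the exchange, and (1) is required only at the end.

### B. Error Feedback for Representations

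In [1], a node and the server hold identical estimates of the node's representation. The node compresses the difference $\Delta$ between the representation and this estimate. Both parties add the decoded message to their copies. Since $\Delta$ includes all earlier compression errors, these errors are corrected instead of accumulated.

### C. Challenges

Suppose that each node withholds a positive semidefinite residual. The $m$ residuals may align, so each must have norm at most $\varepsilon F/m$. Independent zero-mean errors could be as large as $\varepsilon F/\sqrt m$. However, the error of plain sampling grows with the mass that a node has seen.

For counters, [4] stops this growth by sending the current count, which erases all earlier errors. Resending a matrix costs $d^2$ numbers. One can instead repair it along a single direction, but choosing that direction by inspecting the random error need not preserve the zero mean. Even with zero-mean errors, generic matrix concentration loses a factor of $\sqrt{\log d}$.

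## III. Proposed Approach

### A. Epochs and Packets

Before processing a row, a node reports any increase of $\lceil\log_2 f\rceil$ in unary, where $f$ is its total mass including that row. It also reports its first row. The server sums $2^{\lceil\log_2 f\rceil}$ over the nonempty nodes and rounds the sum up to a power of two, called $W$. Thus
$$F_t\le W<4F_t.$$

Whenever $W$ changes, the server announces the change of exponent in unary, and a new *epoch* begins. The nodes clear their matrices, while the server keeps its estimate. This bookkeeping is deterministic and costs $O(m\log 2F)$ bits. There are at most $\log_2(8F)$ epochs, and the mass arriving in an epoch is at most its $W$.

Within an epoch, put $\tau=\varepsilon W/m$. A node adds each $xx^\top$ to a buffer $B$. While $\|B\|\ge\tau$, it removes a *packet* $\tau aa^\top$, where $a$ is a unit top eigenvector of $B$. Between rows, the buffers sum to a matrix of norm at most $\varepsilon W$. There can be $m/\varepsilon$ packets, so we cannot afford $d$ bits for each.

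### B. Reducing Communication Cost

**1) Node Operations.** A node keeps two further matrices:

- The *difference* $\Delta$ is the sum of its packets minus the updates it has caused at the server.
- The *shadow* $R$ is a deterministic record of the packet mass that has not yet been repaired.

A new packet is added to both $\Delta$ and $R$. With probability $p$, the node then sends two independent, very coarse, unbiased encodings $\widehat a,\widehat a'$ of $a$. With $w=\tau/p$, these define the unbiased update
$$U=w\,{\rm sym}(\widehat a\,\widehat a'^\top). \tag{2}$$

When $\|R\|$ exceeds a threshold $\theta$, the node performs a *refresh* along a unit vector $v$ on which $R$ is large. It sends $v$ and a quantized version $z$ of $\Delta v$. These define the update
$$U=\mathcal L_v(z):=vz^\top+zv^\top-(v^\top z)vv^\top . \tag{3}$$

After either kind of message, the node subtracts $U$ from $\Delta$. At a refresh it also projects the shadow. Since $\Delta-\mathcal L_v(\Delta v)=P_v\Delta P_v$, a refresh acts as
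$$\Delta\leftarrow P_v\Delta P_v-\mathcal L_v(\eta),\qquad R\leftarrow P_vRP_v, \tag{4}$$
where $\eta=z-\Delta v$. The old error along $v$ is replaced by fresh rounding noise. The direction $v$ depends only on $R$, and hence not on any coin.

**2) Server Operations.** The server decodes each update $U$ and adds it to $\widehat M$.

### C. Implementation Considerations

**1) Choice of Compressors.** The following facts are proved in Appendix A.

**Fact 1 (Sign Compressor).** Let $a$ be a unit vector, and let $g_1,\dots,g_s$ be shared independent standard Gaussian vectors. The vector
$$\widehat a=\frac{\sqrt{\pi/2}}{s}\sum_{l=1}^s{\rm sgn}(g_l^\top a)\,g_l$$
is specified by $s$ bits. For every $y$, it satisfies $\mathbb E\exp(y^\top(\widehat a-a))\le\exp(\|y\|^2/s)$.

**Fact 2 (Stochastic Rounding).** Round each entry of $x\in\mathbb R^d$, independently and without bias, to a neighboring multiple of $\rho$. The result $z$ can be coded in $3d+\sqrt d\|x\|/\rho$ bits. For every $y$, it satisfies $\mathbb E\exp(y^\top(z-x))\le\exp(\rho^2\|y\|^2/8)$.

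Fix a $1/4$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le9^d$. Every symmetric matrix $A$ satisfies [16, Ch. 4]
$$\|A\|\le2\max_{v\in\mathcal N}|v^\top Av|. \tag{5}$$
A member of $\mathcal N$ can be named with $O(d)$ bits.

**2) Choice of Parameters.** Let $\varepsilon\in(0,1/2]$. Choose $L\ge\ln(2dm/\varepsilon)$ and an integer $D\ge\max\{d,L\}$. There are two modes.

| Mode | Condition | $\theta$ | $w$ |
|---|---|---|---|
| I | $D\ge1/\varepsilon$ or $m\ge\varepsilon^{-2}$ | $\varepsilon W/\sqrt\mu$ | $\max\{\tau,\theta/D\}$ |
| II | otherwise | $\max\{\tau,\varepsilon W/\sqrt{mL}\}$ | $\theta$ |

In both modes, set
$$p=\tau/w,\qquad s=\lceil Dw/\theta\rceil,\qquad \rho=\theta/\sqrt D,\qquad n_0=\lceil D/p\rceil .$$
Substitution gives
$$\tau\le w\le\theta,\qquad \frac{Dw}\theta\le s\le\frac{2Dw}\theta,\qquad \sqrt\mu\,\theta\le\varepsilon W\le\mu\theta . \tag{6}$$

### D. The `ShadowTrack` Algorithm

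At the start of an epoch, each node sets $B=R=\Delta=0$, resets its packet count, and opens a *session*. Ties are broken by a fixed rule, and every random operation uses fresh coins.

> **Algorithm 1 (`ShadowTrack`).** On receiving $x$, set $B\leftarrow B+xx^\top$. While $\|B\|\ge\tau$, repeat:
>
> 1. Take a unit top eigenvector $a$ of $B$. Subtract $\tau aa^\top$ from $B$, and add it to $R$ and to $\Delta$.
> 2. With probability $p$, send two $s$-bit encodings of $a$ and apply (2).
> 3. While $\|R\|>\theta$, refresh along the $v\in\mathcal N$ that maximizes $v^\top Rv$.
> 4. If the node's packet count is a multiple of $n_0$:
>    - In Mode I, close the session and open a new one with $R=\Delta=0$.
>    - In Mode II, perform a *sweep*, that is, refresh along $e_1,\dots,e_d$ in turn.

## IV. Performance Analysis

For the analysis, a closed session retains its last $R$ and $\Delta$. The contribution of an epoch to $M_t-\widehat M_t$ is then
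$$\sum_{\text{nodes}}B+\sum_{\text{sessions}}\Delta . \tag{7}$$
The packets, sessions, shadows and refresh directions are deterministic functions of the stream. Call a packet *live* unless a complete sweep has followed it in its session.

**Fact 3 (Counting).** At every moment of an epoch:

- (a) There have been at most $W/\tau$ packets and $3W/\theta$ refreshes.
- (b) There are at most $2m$ sessions, and at most $2\mu$ of them contain a refresh.
- (c) Each session has $0\preceq R\preceq2\theta I$, and $\|\sum_{\text{sessions}}R\|\le4\mu\theta$.
- (d) There are at most $2D/p$ live packets in each session, and at most $2\mu D/p$ in total.

The next lemma separates the sampling error from the quantization error. The latter has variance of order $\theta^2/D$ in each fixed direction, which permits a union bound over $\mathcal N$. Let $b_j\in\{0,1\}$ indicate whether packet $j$ was sent, and let $b$ collect these indicators.

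**Lemma 1 (Compression Error).** Fix a moment of an epoch. There are deterministic vectors $c_j$ with $\|c_j\|\le1$, one for each packet, such that every session satisfies
$$R=\tau\sum_jc_jc_j^\top,\qquad \Delta=\Delta^{\rm s}+\Delta^{\rm q},\qquad \Delta^{\rm s}=\sum_j(\tau-b_jw)c_jc_j^\top .$$
Take any fixed collection of sessions, of which $k$ contain a refresh. For every fixed unit vector $u$ and every $|\lambda|\le D/(8\theta)$,
$$\mathbb E\Big[\exp\Big(\lambda\sum u^\top\Delta^{\rm q}u\Big)\,\Big|\,b\Big]\le e^{\lambda^2V}, \tag{8}$$
where
$$V=\frac{k\theta^2}{2D}+\frac{4\theta}D\sum_jb_jw(c_j^\top u)^2+\frac{8\theta^2}{D^2}\sum_{j\text{ live}}b_j$$
and all sums range over the collection. Moreover, each session satisfies
$$\mathbb E\|\Delta u\|^2\le81\theta^2 . \tag{9}$$

Fact 3 is proved in Appendix A, and Lemma 1 in Appendix B.

### A. Accuracy and Communication Cost

**Theorem 1 (Upper Bound).** There is an absolute constant $C_0\ge1$ such that `ShadowTrack` has the following properties on every stream.

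1. With probability at least $1-e^{-2L}\log_2(8F)$, the bound $\|\widehat M_t-M_t\|\le C_0\varepsilon F_t$ holds for all $t$ simultaneously.
2. For every $t$, we have $\mathbb E\|\widehat M_t-M_t\|\le C_0\varepsilon F_t$.
3. The expected number of bits is $O\big((D\sqrt\mu/\varepsilon+m)\log2F\big)$ in Mode I, and $O\big((D\sqrt{mL}/\varepsilon)\log 2F\big)$ in Mode II.

The proof is in Appendix C. Taking $L=\ln(2dm/\varepsilon)$ and the smallest admissible $D$ gives the $\sqrt m/\varepsilon$ rate in every dimension, up to logarithms.

### B. Optimality

**Theorem 2 (Lower Bound).** Let $\varepsilon\le1/96$ and $d\ge576$.

1. Let $F\ge\varepsilon^{-3}$. Suppose that a tracking protocol satisfies (1) with probability at least $2/3$ at each fixed time, on all streams of mass at most $F$. Then it uses $\Omega((d\sqrt\mu/\varepsilon)\log F)$ expected bits on some such stream of unit rows.
2. Let $d\ge1/\varepsilon$. A one-shot protocol with success probability at least $2/3$ uses $\Omega(d\sqrt\mu/\varepsilon)$ expected bits on some input.

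The proof is in Appendix D. The two theorems give the main result.

**Theorem 3 (Bit Complexity).** Let $\varepsilon\le1/96$, $d\ge\max\{576,1/\varepsilon\}$ and $m\le d/\varepsilon^2$. For $F\ge\varepsilon^{-3}$, the optimal cost of tracking streams of mass at most $F$, with success probability $2/3$ at each time, is
$$\Theta\Big(d\,\min\Big\{\frac{\sqrt m}\varepsilon,\frac1{\varepsilon^2}\Big\}\log F\Big)\ \text{ bits}.$$
The optimal one-shot cost is the same expression without $\log F$.

*Proof.* Apply Theorem 1 with accuracy $\varepsilon/(3C_0)$ and $D=L=\lceil3C_0d\rceil$. This choice is admissible because $dm/\varepsilon\le d^5$, and it selects Mode I. The additive term $m$ is at most $d\sqrt\mu/\varepsilon$. Markov's inequality gives success probability $2/3$.

For the one-shot problem, the server polls the nodes and runs a single epoch with $F\le W\le4F$. The bounds for one epoch in Appendix C then apply. Theorem 2 gives both lower bounds. ∎

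## V. Conclusion

Error feedback along deterministically selected directions gives matrix tracking the same $\sqrt m$ saving that was known for counters. For $d\ge1/\varepsilon$ and $m\le d/\varepsilon^2$, the resulting bit cost is optimal up to a constant, for both tracking and one-shot sketching. For $d<1/\varepsilon$, a logarithmic gap remains in the tracking bounds. The protocol uses shared coins and $d\times d$ local matrices, and the analysis does not cover streams chosen in response to its output.

## Appendix A: Proofs of the Facts

**Fact 1.** Put $\gamma=g^\top a$. Then ${\rm sgn}(\gamma)g=|\gamma|a+g'$, where $g'$ is standard Gaussian on $a^\perp$ and independent of $\gamma$. We have $\mathbb E|\gamma|=\sqrt{2/\pi}$. Gaussian concentration for 1-Lipschitz functions gives $\mathbb Ee^{\lambda(|\gamma|-\mathbb E|\gamma|)}\le e^{\lambda^2/2}$.

Hence the centered vector has moment generating function at most $e^{\|y\|^2/2}$. Scaling and summing $s$ independent copies gives $e^{\pi\|y\|^2/(4s)}\le e^{\|y\|^2/s}$. ∎

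**Fact 2.** The rounding errors are independent and centered, and each lies in an interval of length $\rho$. Hoeffding's lemma gives the stated bound. Code each integer $z_l/\rho$ by a sign bit, its magnitude in unary, and a stop bit. This takes at most $3+|x_l|/\rho$ bits, and $\sum_l|x_l|\le\sqrt d\|x\|$. ∎

**Fact 3.** Each packet removes trace $\tau$ from a positive semidefinite buffer, so there are at most $W/\tau$ packets. Projections preserve $R\succeq0$ and do not increase its norm or trace. Step 3 therefore ensures $\|R\|\le\theta+\tau\le2\theta$ throughout.

By (5), each refresh in Step 3 lowers ${\rm Tr}(R)$ by $v^\top Rv\ge\theta/2$. There are thus at most $2W/\theta$ such refreshes. Step 4 is triggered at most $W/(\tau n_0)\le W/(wD)$ times. Each session has at most $n_0\le2D/p$ live packets.

*Mode II.* There are $m=\mu$ sessions. The sweeps add at most $dW/(wD)\le W/\theta$ refreshes. All four claims follow.

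*Mode I with $m<\varepsilon^{-2}$.* Here $D\ge1/\varepsilon$, so $W/(wD)\le m/(\varepsilon D)\le m=\mu$. There are at most $2\mu$ sessions, which gives (b) and (c).

*Mode I with $m\ge\varepsilon^{-2}$.* Here $W=\mu\theta$, so $W/(wD)\le W/\theta=\mu\le m$. There are at most $2m$ sessions and $2\mu$ refreshes. The sum of the shadows has trace at most $\mu\theta$. This gives (b) and (c).

In both cases of Mode I, the number of packets is at most $W/(pw)\le\mu D/p$, which gives (d). ∎

## Appendix B: Proof of Lemma 1

**Unrolling the recursion.** An *event* is a packet or a refresh. For an event $j$, let $A_j$ be the product of the matrices $P_v$ of all later refreshes in its session, with the latest on the left. This is a deterministic contraction. It vanishes for a packet that is not live, because $P_{e_d}\cdots P_{e_1}=0$.

Set $c_j=A_ja_j$. Unrolling (2) and (4) gives the stated formulas for $R$ and $\Delta^{\rm s}$, with
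$$\Delta^{\rm q}=-\sum_{\text{packets}}b_jw\,A_j\big({\rm sym}(\widehat a_j\widehat a_j'^\top)-a_ja_j^\top\big)A_j^\top-\sum_{\text{refreshes}}A_j\mathcal L_{v_j}(\eta_j)A_j^\top .$$
Write $u_j=A_j^\top u$, so that $\|u_j\|\le1$.

**Refresh terms.** Refresh $j$ contributes
$$-(v_j^\top u_j)\,\eta_j^\top\big(2u_j-(v_j^\top u_j)v_j\big)$$
to $u^\top\Delta^{\rm q}u$. The vector in the last parentheses has norm at most 2. By Fact 2, given $b$ and the past, the moment generating function of this contribution is at most
$$\exp\big(\lambda^2\rho^2(v_j^\top u_j)^2/2\big). \tag{10}$$

If $j'$ is the refresh preceding $j$ in the same session, then $u_{j'}=P_{v_j}u_j$. Also $(v_j^\top u_j)^2=\|u_j\|^2-\|P_{v_j}u_j\|^2$. The sum over a session therefore telescopes:
$$\sum_{\text{refreshes}}(v_j^\top u_j)^2\le1. \tag{11}$$
This is where error feedback is used: the bound does not depend on the number of refreshes.

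**Packet terms.** Consider a live packet that was sent, and put
$$\alpha=c_j^\top u,\qquad \xi=u_j^\top(\widehat a_j-a_j),\qquad \xi'=u_j^\top(\widehat a_j'-a_j).$$
Its contribution is $-wY$, where $Y=\alpha\xi+(\alpha+\xi)\xi'$. The variables $\xi,\xi'$ are independent of each other, of $b$, and of the past.

Let $\gamma$ be an independent standard Gaussian. For $0\le c<s/4$, Fact 1 gives
$$\mathbb Ee^{c\xi^2}=\mathbb Ee^{\sqrt{2c}\,\gamma\xi}\le\mathbb Ee^{2c\gamma^2/s}=(1-4c/s)^{-1/2}.$$
Let $|\zeta|\le s/8$. Integrating out $\xi'$ and then applying the Cauchy–Schwarz inequality gives
$$\begin{aligned}\mathbb Ee^{\zeta Y}&\le\mathbb E\exp\big(\zeta\alpha\xi+\zeta^2(\alpha+\xi)^2/s\big)\\&\le e^{2\zeta^2\alpha^2/s}\big(\mathbb Ee^{2\zeta\alpha\xi}\big)^{1/2}\big(\mathbb Ee^{4\zeta^2\xi^2/s}\big)^{1/2}\\&\le e^{4\zeta^2\alpha^2/s}\big(1-16\zeta^2/s^2\big)^{-1/4}\\&\le\exp\big(4\zeta^2\alpha^2/s+8\zeta^2/s^2\big).\end{aligned}$$
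Take $\zeta=-\lambda w$, which is admissible by (6). Since $w/s\le\theta/D$, the bound is at most
$$\exp\big(\lambda^2(4\theta w\alpha^2/D+8\theta^2/D^2)\big). \tag{12}$$

Now integrate out the events of the collection in reverse chronological order. Bounds (10), (11) and (12), together with $\rho^2=\theta^2/D$, give (8).

**Second moment.** Consider one session. Expanding (8) at $\lambda=0$ shows that, given $b$, the variable $u^\top\Delta^{\rm q}u$ has mean zero and second moment at most $2V$. By Fact 3(c) and (d),
$$\mathbb EV\le(\tfrac12+8+16)\,\theta^2/D.$$
Hence $u^\top\Delta^{\rm q}u$ has $L^2$ norm at most $7\theta/\sqrt D$ for every fixed unit vector $u$.

By polarization and $\|e_l+u\|^2+\|e_l-u\|^2=4$, the same bound holds for each $e_l^\top\Delta^{\rm q}u$. Thus $\mathbb E\|\Delta^{\rm q}u\|^2\le49\theta^2d/D\le49\theta^2$.

The variables $\tau-b_jw$ are independent and centered, with variance at most $w\tau$. Therefore
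$$\mathbb E\|\Delta^{\rm s}u\|^2\le w\tau\sum_j(c_j^\top u)^2=w\,u^\top Ru\le2\theta^2.$$
Since $7+\sqrt2<9$, we obtain (9). ∎

## Appendix C: Proof of Theorem 1

We use the matrix Bernstein inequality [17] in the following form. Let $X_j$ be independent, centered, symmetric $d\times d$ matrices with $\|X_j\|\le w$ and $\|\sum_j\mathbb EX_j^2\|\le\nu$. Then, for $x>0$,
$$\Pr\Big(\Big\|\sum_jX_j\Big\|>\sqrt{2\nu x}+\tfrac23wx\Big)\le2de^{-x}.$$

Fix an epoch and a moment at which a row has been fully processed. Let $\Sigma^{\rm s}$ and $\Sigma^{\rm q}$ be the sums of $\Delta^{\rm s}$ and $\Delta^{\rm q}$ over all its sessions.

**Sampling error.** If $p=1$, then $\Sigma^{\rm s}=0$. Suppose that $p<1$. In Mode I we then have $w=\theta/D$. In Mode II we have $w=\theta=\varepsilon W/\sqrt{mL}$ and $L<m$. In both cases,
$$wL\mu\theta\le\varepsilon^2W^2,\qquad wL\le\varepsilon W.$$
By Fact 3(c), we may take $\nu=4w\mu\theta$. With $x=4L$, we obtain
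$$\|\Sigma^{\rm s}\|\le9\varepsilon W \tag{13}$$
except with probability $2de^{-4L}$.

The number of live packets that were sent is binomial, with mean at most $2\mu D$. By the Chernoff bound,
$$\sum_{j\text{ live}}b_j\le20\mu D \tag{14}$$
except with probability $\exp(2(e-1)\mu D-20\mu D)\le e^{-16D}$.

**Quantization error.** Condition on any $b$ that satisfies (13) and (14). By Fact 3(c) and (6), every unit vector $u$ satisfies
$$\sum_jb_jw(c_j^\top u)^2\le4\mu\theta+9\varepsilon W\le13\mu\theta.$$
Apply (8) to all sessions. Since $k\le2\mu$,
$$V\le(1+52+160)\,\mu\theta^2/D.$$
Taking $\lambda=\pm D/(8\theta\sqrt\mu)$ gives $\lambda^2V\le4D$. Hence
$$\Pr\big(|u^\top\Sigma^{\rm q}u|>120\,\theta\sqrt\mu\ \big|\ b\big)\le2e^{-11D}\le e^{-10D}.$$
By (5), (6) and a union bound, $\|\Sigma^{\rm q}\|\le240\,\varepsilon W$ except with probability $9^de^{-10D}\le e^{-7D}$.

**All times in an epoch.** The sum $\Sigma^{\rm s}+\Sigma^{\rm q}$ changes only at rows that produce a packet. There are at most $m/\varepsilon$ such rows, and they are determined by the stream. Adding the buffers, we find that (7) has norm at most $250\,\varepsilon W$ throughout the epoch, except with probability
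$$\frac m\varepsilon\big(2de^{-4L}+e^{-16D}+e^{-7D}\big)\le e^{-2L}.$$
Here we used $e^L\ge2dm/\varepsilon\ge4$ and $D\ge L$.

By (9) and Fact 3(b), the variable $\|\Sigma^{\rm s}+\Sigma^{\rm q}\|_{\rm F}$ has $L^2$ norm at most $18m\sqrt d\,\theta$. By the Cauchy–Schwarz inequality, the failure event contributes at most $18m\sqrt d\,\theta e^{-L}\le9\varepsilon W$ to its expectation. Thus (7) has expected norm at most $260\,\varepsilon W$.

**Summing the epochs.** The values of $W$ used up to time $t$ are distinct powers of two below $4F_t$, so their sum is less than $8F_t$. Claims 1 and 2 follow with $C_0=2080$.

**Communication.** In an epoch, the expected number of packets sent is at most $W/w$. Each costs $2s+O(1)=O(Dw/\theta)$ bits.

There are at most $3W/\theta$ refreshes. Each names its direction with $O(d)$ bits. That direction is deterministic, so (9) applies just before the refresh. By Fact 2, the rounded vector costs at most $3d+9\sqrt{dD}\le12D$ expected bits.

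An epoch therefore costs $O(DW/\theta)$ expected bits. We have $W/\theta=\sqrt\mu/\varepsilon$ in Mode I and $W/\theta\le\sqrt{mL}/\varepsilon$ in Mode II. Summing over epochs and adding the $O(m\log2F)$ bookkeeping bits proves Claim 3. In Mode II the bookkeeping is absorbed, because $m\le\sqrt m/\varepsilon$. ∎

## Appendix D: Proof of Theorem 2

### A. Estimating a Sum of Sign Matrices

**Lemma 2.** Let $h$ nodes hold independent uniform matrices $Z_i\in\{\pm1\}^{r\times d'}$, where $rd'\ge288$. Put $S=\sum_iZ_i$ and $n=hrd'$. Let $\omega$ be independent of these inputs and include all coins. Let $\Pi$ be the transcript of an interactive protocol, prefix-free given $\omega$.

Suppose that a function $\widehat S$ of $(\Pi,\omega)$ satisfies $\|\widehat S-S\|_{\rm F}\le\sqrt n/24$ with probability at least $2/3$. Then $\mathbb E|\Pi|\ge n/72$.

*Proof.* We have $\mathbb E\|S\|_{\rm F}^2=n$ and ${\rm Var}(\|S\|_{\rm F}^2)\le2h^2rd'$. Thus
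$$\mathbb E\big|\|S\|_{\rm F}-\sqrt n\big|\le\sqrt{2h^2rd'/n}\le\sqrt n/12.$$

Let $T=\widehat S/\|\widehat S\|_{\rm F}$, with $T=0$ if $\widehat S=0$. On success, $\langle S,T\rangle\ge\|S\|_{\rm F}-\sqrt n/12$. On failure, $\langle S,T\rangle\ge-\|S\|_{\rm F}$. Therefore
$$\mathbb E\langle S,T\rangle\ge\big(\tfrac13-\tfrac1{12}-\tfrac1{12}\big)\sqrt n=\sqrt n/6.$$
Write $\mathcal G=(\Pi,\omega)$. Since $T$ is a function of $\mathcal G$ with norm at most 1,
$$\mathbb E\big\|\mathbb E[S\mid\mathcal G]\big\|_{\rm F}^2\ge n/36.$$

For fixed $\omega$, the inputs producing a given transcript form a product set across the nodes. Hence $Z_1,\dots,Z_h$ are independent given $\mathcal G$, and their conditional variances add. The law of total variance then gives
$$\sum_i\mathbb E\big\|\mathbb E[Z_i\mid\mathcal G]\big\|_{\rm F}^2=\mathbb E\big\|\mathbb E[S\mid\mathcal G]\big\|_{\rm F}^2\ge n/36.$$

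For a uniform sign $z$, Pinsker's inequality gives $I(z;\mathcal G)\ge\frac12\mathbb E\big[(\mathbb E[z\mid\mathcal G])^2\big]$. Mutual information is superadditive over independent inputs. Consequently,
$$n/72\le I(Z_1,\dots,Z_h;\mathcal G)\le H(\Pi\mid\omega)\le\mathbb E|\Pi|.\qquad∎$$

### B. The Hard Inputs

Set
$$d'=\lceil d/2\rceil,\qquad h=\min\{m,\lfloor(96\varepsilon)^{-2}\rfloor\},\qquad K=\Big\lfloor\frac1{96\varepsilon\sqrt h}\Big\rfloor .$$
Then $K\ge1$, $hK=\Theta(\sqrt\mu/\varepsilon)$, and $hK\le\varepsilon^{-2}$.

For $r\le\lfloor d/2\rfloor$, a *batch* gives each node $i\le h$ the unit rows
$$\tfrac1{\sqrt2}\big(e_j,\ Z_i(j,:)/\sqrt{d'}\big)\in\mathbb R^{\lfloor d/2\rfloor}\times\mathbb R^{d'},\qquad j=1,\dots,r.$$
The Gram matrix of a batch contains $S/(2\sqrt{d'})$ as an $r\times d'$ block. An estimate of this Gram matrix with spectral error at most $\sqrt h/48$ therefore yields
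$$\|\widehat S-S\|_{\rm F}\le2\sqrt{rd'}\cdot\sqrt h/48=\sqrt n/24. \tag{15}$$

**One-shot protocols.** Use one batch with $r=K$, which is allowed because $K\le1/(96\varepsilon)\le d/96$. The permitted error is $\varepsilon hK\le\sqrt h/96$. By (15) and Lemma 2, the expected cost is at least $hKd'/72=\Omega(d\sqrt\mu/\varepsilon)$.

**Tracking protocols.** Let $Q=\lfloor\log_2(\varepsilon^2F)\rfloor$. Since $F\ge\varepsilon^{-3}$, we have $Q=\Omega(\log F)$.

In stage $q=0,\dots,Q-1$, present $K$ independent batches with $r=1$. Within a batch, nodes $1,\dots,h$ take turns, and each receives its row $2^q$ times. The mass through stage $q$ is less than $2^{q+1}hK\le F$.

Fix a batch in stage $q$, and let $\omega$ consist of all coins and all earlier batches. At the end of the batch, subtract the Gram matrix of the earlier batches from the server's estimate, and divide by $2^q$. With probability at least $2/3$, this estimates the Gram matrix of the unrepeated batch within $2\varepsilon hK\le\sqrt h/48$. Hence (15) applies.

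To form a transcript, record the nodes' messages during the batch. Write a 1 before each message that the current node initiates, and a 0 when its turn ends. Given $\omega$, this record determines the server's actions and the sender of every message. It is thus a prefix-free protocol transcript that determines the estimate.

If the batch costs $\beta$ bits, the transcript has length at most $2\beta+h$. Lemma 2 and $d'\ge288$ give
$$\mathbb E\beta\ge\tfrac12\big(hd'/72-h\big)\ge hd'/192.$$
Summing over the $KQ$ batches gives an expected cost of $\Omega((d\sqrt\mu/\varepsilon)\log F)$.

In both settings, some fixed input has expected cost at least the average over the random inputs. ∎
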